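# On the Dimension Dependence of Optimal Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial robustness is often expected to require more data in high dimension. We study the most demanding version of this question: how many examples are needed to come within $\epsilon$ of the best robust loss of *any* classifier? We assume that the inputs have a bounded density on $[0,1]^d$, and we assume nothing about the labels. For $\ell_p$ attacks of a fixed radius, we prove that the sample complexity is logarithmic in $d$ if and only if $p>2$. For $\ell_\infty$ attacks and all sufficiently large $d$, it is $\exp(\Theta(\log^2(1/\epsilon)))\cdot\log d$. The learner is evaluated at exactly the same radius as its competitor. The main tool is a dimension-free theorem that makes approximately separated sets exactly separated.

## 1 Introduction

Accurate classifiers can often be made to err by small changes to their inputs (Szegedy et al., 2014). The usual response is to train for a robust loss, which counts a prediction as correct only if it is correct on a whole ball around the input. This can be statistically expensive. In a Gaussian model with $\ell_\infty$ attacks, for example, it increases the required sample size by a factor polynomial in the dimension (Schmidt et al., 2018).

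Much of the theory compares the learner with a fixed hypothesis class. A second line of work compares it with the best of all classifiers. This optimum has an optimal transport description (Bhagoji et al., 2019; Pydi and Jog, 2020), and non-parametric methods approach it in the large sample limit (Yang et al., 2020; Bhattacharjee and Chaudhuri, 2020). To our knowledge, however, the available guarantees are asymptotic, assume smooth labels, or deteriorate exponentially with the dimension. They leave open whether this curse of dimensionality belongs to the problem or to the methods.

In this work we determine, for inputs with bounded density on the cube, for which $\ell_p$ attacks the dimension enters only logarithmically. For a fixed radius and density bound, small $\epsilon$, and $d$ large in terms of $\epsilon$, our results are as follows.

| Attack | Examples needed for excess robust loss $\epsilon$ |
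|---|---|
| $p=\infty$ | $\exp(\Theta(\log^2(1/\epsilon)))\cdot\log d$ |
| $2<p<\infty$ | $\exp((1/\epsilon)^{\Theta(1)})\cdot\log d$ |
| $1\le p\le2$ | $\Omega(d)$ |

More specifically, a robust classifier amounts to two sets at distance at least twice the attack radius. Fourier analysis lets us replace them by sets that depend on few coordinates, but the new sets are only approximately separated. We show that *exact separation can be restored at a cost that does not depend on $d$*. For $\ell_\infty$ attacks we also show that *only conflicts of small Euclidean length matter*. This second fact gives the quasi-polynomial dependence on $\epsilon$, which we prove is necessary.

Section 3 develops these tools and Section 4 states the learning results. Related work is discussed in Appendix A, and the proofs are in Appendix C.

## 2 Formal Setup

The domain is $\mathcal X=[0,1]^d$ and the labels are $\pm$. We write $|A|$ for volume and use natural logarithms. The norm $\|\cdot\|$ and all distances refer to the $\ell_p$ norm of the attack, unless marked otherwise. The letter $C$ denotes a constant that may change between occurrences and is absolute unless stated otherwise.

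Fix a radius $r$. The *robust sets* of a classifier $h:\mathcal X\to\{\pm\}$ are the closed sets
$$E_y(h)=\{x\in\mathcal X:\ h(z)=y\text{ for all }z\in\mathcal X\text{ with }\|z-x\|<r\}.$$
For a distribution $P$ on $\mathcal X\times\{\pm\}$, the *robust loss* and its optimum are
$$\mathcal L_P(h)=\Pr_{(x,y)\sim P}[x\notin E_y(h)],\qquad \mathcal L_P^*=\inf_h\mathcal L_P(h).$$

The two robust sets are at distance at least $2r$, because $\mathcal X$ contains the midpoint of any two of its points. Conversely, suppose $A$ and $B$ are at distance at least $2r$. Labeling each point by the nearer set, as in Yang et al. (2020) and Chowdhury and Urner (2021), gives a classifier $h$ with $A\subseteq E_+(h)$ and $B\subseteq E_-(h)$.

**Definition 1 (Sample complexity).** Let $\mathcal P_M$ be the set of distributions whose marginal on $\mathcal X$ has a density bounded by $M$. We let $n_p=n_p(d,r,M,\epsilon)$ be the least $n$ for which some learner, given $n$ independent examples from any $P\in\mathcal P_M$, outputs $h$ with $\mathcal L_P(h)\le\mathcal L_P^*+\epsilon$ with probability at least $2/3$.

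In the learning results we assume $d\ge2$, $0<r\le1/4$, $M\ge4$ and $0<\epsilon\le1/2$.

The standard non-parametric method prunes the sample to a largest subset in which the classes are $2r$-separated, and then uses nearest neighbors (Yang et al., 2020). The density bound does not save this method from the curse of dimensionality.

**Observation 1.** *Let $p=\infty$. There is $P\in\mathcal P_4$ with $\mathcal L_P^*=0$ on which pruning followed by the $1$-nearest neighbor rule has expected robust loss at least $\frac12\left(1-n(15/16)^{d-1}\right)$.*

## 3 Approximate separation and smoothing

### 3.1 Restoring an exact radius

Suppose two sets are slightly too close to each other. Shrinking one of them costs an amount governed by its surface area, and bounds on that area grow with $d$ (Jog, 2020). We instead allow deletions from both sets.

**Definition 2 (Cost of separation).** Borel sets $A,B\subseteq\mathcal X$ can be *$s$-separated at cost $m$* if there are Borel sets $A'\subseteq A$ and $B'\subseteq B$ at distance at least $s$ with $|A\setminus A'|+|B\setminus B'|\le m$.

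**Theorem 2.** *Let $d\ge1$, let $A,B\subseteq\mathcal X$ be Borel, and let $s>0$.*

*(a) Let $1\le p\le\infty$ and $0<\eta<1$. If $A$ and $B$ are at distance at least $(1-\eta)s$, they can be $s$-separated at cost $4\eta$.*

*(b) Let $p=\infty$, $s'>s$ and $R>0$. If no pair $(x,y)\in A\times B$ satisfies both $\|x-y\|_\infty\le s'$ and $\|x-y\|_2\le R$, then $A$ and $B$ can be $s$-separated at cost $2e^{-\pi R^2/4}$.*

A typical point of an $\ell_\infty$ ball of radius $s$ is at Euclidean distance of order $s\sqrt d$ from the center. Part (b) says that, at cost $\eta$, we may ignore all conflicts longer than $O(\sqrt{\log(1/\eta)})$.

### 3.2 Smoothing with bounded noise

**Definition 3 (Smoothing).** For $0<\rho\le1/4$, let $\xi\in\mathbb R^d$ have independent coordinates with density
$$\kappa(t)=\rho^{-1}\cos^2\!\left(\frac{\pi t}{2\rho}\right),\qquad |t|<\rho.$$
Extend $f:\mathcal X\to\mathbb R$ to be even and $2$-periodic in each coordinate, and set $T_\rho f(x)=\mathbb E f(x+\xi)$.

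Thus $T_\rho f(x)$ averages values of $f$ at points of $\mathcal X$ within $\ell_\infty$ distance $\rho$ of $x$. A smoothed function cannot pass from almost $0$ to almost $1$ along a short conflict.

**Lemma 3.** *Let $g:\mathcal X\to[0,1]$ be measurable and $0<\eta\le1/4$. If $\|x-y\|_\infty\le2(1-\eta)\rho$, then*
$$T_\rho g(x)+1-T_\rho g(y)\ \ge\ \tfrac12\,\eta^{32\|x-y\|_2^2/\rho^2}.$$

Let $\mathrm{Lip}(\Lambda)$ be the set of $\Lambda$-Lipschitz functions from $(\mathcal X,\ell_p)$ to $[0,1]$. The next lemma adapts the junta arguments of Friedgut (1998) and Austin (2016). Because it approximates only the smoothed function, the number of coordinates it needs is polynomial in the inverse accuracy.

**Lemma 4.** *Let $2<p\le\infty$, $\Lambda\ge1$ and $0<\theta\le1$. Put*
$$\beta=\min\{\rho^2/3,\ 1-2/p\},\qquad u=\beta^{-1}\log(8\Lambda/\theta).$$
*There is a finite set $\mathcal N\subseteq\mathrm{Lip}(\Lambda)$ such that every $f\in\mathrm{Lip}(\Lambda)$ has some $g\in\mathcal N$ with $\|T_\rho f-T_\rho g\|_{L^2}\le\theta$. Each member of $\mathcal N$ depends on at most $e^{Cu}$ coordinates, and*
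$$\log\#\mathcal N\le e^{Cu}\log d+e^{Cu^2}.$$

## 4 Learning the Optimal Robust Classifier

### 4.1 A small set of candidates

These tools give a finite set of classifiers that competes with every classifier, whatever the labels are.

**Theorem 5.** *Let $2<p\le\infty$ and $0<\eta\le1/4$. There is a finite set $\mathcal G$ of classifiers such that every classifier $h$ has some $h'\in\mathcal G$ with*
$$|E_+(h)\setminus E_+(h')|+|E_-(h)\setminus E_-(h')|\le11\eta.$$
*If $p=\infty$, then with $\ell=\log(1/\eta)$ each member of $\mathcal G$ depends on at most $\exp(C\ell^2/r^4)$ coordinates, and*
$$\log\#\mathcal G\le\exp(C\ell^2/r^4)\log d+\exp(C\ell^4/r^8).$$
*If $p<\infty$, then $\log\#\mathcal G\le\exp(C\eta^{-7})\log d$, where $C$ depends on $p$ and $r$.*

Our learner minimizes the empirical robust loss over $\mathcal G$, with $\eta=\epsilon/(22M)$.

### 4.2 Sample complexity under $\ell_\infty$ attacks

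**Theorem 6.** *Let $p=\infty$ and $L=\log(M/\epsilon)$.*

*(a) We have*
$$n_\infty\le\exp(CL^2/r^4)\log d+\exp(CL^4/r^8).$$
*Every $P\in\mathcal P_M$ has a classifier with excess robust loss at most $\epsilon$ that depends on at most $\exp(CL^2/r^4)$ coordinates.*

*(b) For every $r$ there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $d\ge L/r$,*
$$n_\infty\ge\exp\!\big(L^2/(100r)\big)\log d.$$
*This holds even for distributions with $\mathcal L_P^*=0$. For sufficiently large $d$, there is such a distribution on which every classifier with robust loss at most $\epsilon$ depends on at least $\exp(L^2/(100r))$ coordinates.*

For fixed $r$ and large $d$, both $n_\infty/\log d$ and the number of features needed are therefore $\exp(\Theta(L^2))$.

The theorem also bounds the ordinary classification error. Let $\Phi_P(r)$ be the margin rate of Chowdhury and Urner (2021), that is, the mass of points on whose $r$-ball the Bayes classifier is not constant. As they show, $\mathcal L_P^*$ exceeds the Bayes risk by at most $\Phi_P(r)$. With the sample size in (a), our learner thus has excess classification error at most $\Phi_P(r)+\epsilon$.

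### 4.3 The threshold at $p=2$

**Theorem 7.** *(a) Let $2<p<\infty$. There are $c,C,\epsilon_0>0$, depending on $p$ and $r$, such that for $\epsilon\le\epsilon_0$ and $d\ge M/\epsilon$,*
$$\exp\!\big(c(M/\epsilon)^{1/p}\big)\log d\ \le\ n_p\ \le\ \exp\!\big(C(M/\epsilon)^{7}\big)\log d.$$

*(b) There are absolute constants $c,\epsilon_0,d_0>0$ such that $n_p\ge cd$ whenever $1\le p\le2$, $\epsilon\le\epsilon_0$ and $d\ge d_0$.*

So the dependence on $d$ is logarithmic exactly when $p>2$. Within that range, the dependence on $1/\epsilon$ is quasi-polynomial only for $p=\infty$.

## A Related Work

Classes of finite VC dimension are robustly learnable (Montasser et al., 2019; Hanneke and Shaeiri, 2026). These results do not apply to the class of all classifiers. For that benchmark, Bhattacharjee and Chaudhuri (2020) prove consistency with an arbitrarily small loss in the radius. Jog (2020) bounds the sample complexity of estimating $\mathcal L_P^*$ using reverse isoperimetric inequalities whose constants are exponential in $d$. Zhang et al. (2026) obtain minimax rates under smoothness and margin assumptions.

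The closest structural results concern juntas. Austin (2016) shows that $\ell_\infty$-Lipschitz functions are close to functions of few coordinates. This already implies a bound logarithmic in $d$ for a learner that may give up part of the radius. Keeping the exact radius, and obtaining the right dependence on $\epsilon$, is the role of Theorem 2. Dinur et al. (2008) and Friedgut and Regev (2018) place independent sets in powers of a fixed finite graph almost inside juntas. The latter work makes the junta itself independent, with tower-type bounds. Theorem 5 is a statement of this kind for the continuous cube. Eskenazis and Ivanisvili (2022) learn bounded low-degree functions from logarithmically many examples.

Our proofs use several known ideas. The duality between robust classifiers and matchings appears in Bhagoji et al. (2019), Pydi and Jog (2020) and Yang et al. (2020). The volume bound in Lemma 8(i) is a form of displacement convexity (McCann, 1997). Steps 2 and 3 of that lemma rederive known regularity properties of optimal couplings (Ambrosio et al., 2008; McCann et al., 2012). Lemma 8(ii) resembles the transportation inequality of Talagrand (1996), but our coupling must also obey an $\ell_\infty$ constraint. Lemma 3 is in the spirit of randomized smoothing (Cohen et al., 2019).

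## B Standard Tools

**(T1) Optimal couplings** (Gangbo and McCann, 1996). Let $c$ be continuous. Any two finite measures of equal mass on $\mathcal X$ have a coupling that minimizes the integral of $c(x-y)$. Any finitely many points $(x_j,y_j)$ of its support satisfy $\sum_jc(x_j-y_j)\le\sum_jc(x_j-y_{j+1})$, with cyclic indices.

**(T2) Rademacher's theorem and the area formula.** A Lipschitz map $F$ from a Borel set $Z\subseteq\mathbb R^d$ to $\mathbb R^d$ has a Lipschitz extension to $\mathbb R^d$, which is differentiable almost everywhere. We have $|F(Z)|\le\int_Z|\det DF|$, with equality if $F$ is injective on $Z$.

**(T3) The sharp Sobolev inequality on the circle** (Beckner, 1993), applied to even functions. Let $e_0=1$ and $e_k(t)=\sqrt2\cos(\pi kt)$ for $k\ge1$. For $g=\sum_ka_ke_k$ on $[0,1]$ and $2\le q<\infty$,
$$\|g\|_{L^q}^2\le\sum_k\big(1+(q-2)k^2\big)a_k^2.$$

**(T4) Fano's inequality.** Suppose $V$ is uniform on $K$ values and can be guessed from $S$ with probability $a$. Then $I(V;S)\ge a\log K-\log2$. If $S$ consists of $n$ independent draws from $P_V$, then $I(V;S)\le n\max_v\mathrm{KL}(P_v\|Q)$ for every distribution $Q$.

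## C Proofs

### C.1 Proof of Observation 1

Choose the label uniformly. Let $x_1$ be uniform on $(1/8,1/4)$ or on $(3/4,7/8)$ according to the label, and let the other coordinates be independent and uniform. The density is $4$, the optimal loss is $0$, and pruning removes nothing.

Two independent uniform numbers are within $3/4$ of each other with probability $15/16$. So with probability at least $1-n(15/16)^{d-1}$, every training point differs from the test point by more than $3/4$ in one of the coordinates $2,\dots,d$. On this event, these coordinates alone determine the nearest neighbor. They are independent of all labels, so the prediction is wrong with conditional probability $1/2$. ∎

### C.2 Proofs from Section 3.1

We first show that sets which are expensive to separate are joined by a large and well-behaved matching.

**Lemma 8.** *Let $A,B\subseteq\mathcal X$ be Borel and $0<s<s'$. There is $m\ge0$ such that $A$ and $B$ can be $s$-separated at cost $m$, and such that the following holds if $m>0$. There is a nonempty compact set $\Gamma\subseteq A\times B$, with $\|x-y\|\le s'$ on $\Gamma$, for which:*

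*(i) for every $0<t<1$, the set $Z_t=\{(1-t)x+ty:(x,y)\in\Gamma\}$ has volume at least $m/2$;*

*(ii) if $p=\infty$ and $\|x-y\|_2\ge R$ on $\Gamma$, then $m\le2e^{-\pi R^2/4}$.*

*Proof.* **Step 1: the matching.** Fix $s<s_1<s_2<s'$. Partition $A$ and $B$ into finitely many Borel pieces of diameter at most $(s_1-s)/2$, and weight each piece by its volume. Join a piece of $A$ to a piece of $B$ if their distance is less than $s$. Let $m$ be the least weight of a vertex cover of this bipartite graph. Deleting the cover $s$-separates the sets at cost $m$.

Assume $m>0$. By the max-flow min-cut theorem, there are nonnegative edge weights of total $m$ whose sum at each piece is at most its volume. Spread each edge weight uniformly over the product of its two pieces. This gives a measure $\gamma_0$ of mass $m$ on $A\times B$. Its marginals are dominated by volume, and it is concentrated on $\{\|x-y\|\le s_1\}$.

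Choose a smooth convex function $\Psi\ge0$ that vanishes on $\{\|w\|\le s_1\}$ and is at least $s'-s_2$ on $\{\|w\|\ge s'\}$. A narrow symmetric mollification of $\max\{\|w\|-s_2,0\}$ has these properties. For $p=\infty$, we instead sum the one-dimensional version over the coordinates, so that the Hessian of $\Psi$ is diagonal. Put
$$c(w)=\Psi(w)+\iota\|w\|_2^2,\qquad \iota=\frac{s'-s_2}{4d}.$$

Let $\gamma$ be an optimal coupling of the marginals of $\gamma_0$ for the cost $c(x-y)$. Its cost is at most that of $\gamma_0$, which is at most $\iota dm$. Hence $\gamma(\|x-y\|\ge s')\le m/4$. By inner regularity, the support of $\gamma$ contains a compact set $\Gamma\subseteq(A\times B)\cap(0,1)^{2d}$ with $\gamma(\Gamma)\ge m/2$ on which $\|x-y\|\le s'$.

**Step 2: parametrization by midpoints.** Take two points $(x,y)$ and $(x+\Delta x,y+\Delta y)$ of $\Gamma$. By (T1),
$$\langle\bar H\Delta x,\Delta y\rangle\ge0,\qquad\text{where }\ \bar H=\int_0^1\!\!\int_0^1\nabla^2c(x-y+a\Delta x-b\Delta y)\,da\,db.\tag{1}$$
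The eigenvalues of $\bar H$ lie in a fixed compact subinterval of $(0,\infty)$. For $\Delta z=(1-t)\Delta x+t\Delta y$, inequality (1) gives
$$\langle\bar H\Delta z,\Delta z\rangle\ge(1-t)^2\langle\bar H\Delta x,\Delta x\rangle+t^2\langle\bar H\Delta y,\Delta y\rangle.$$
So for $0<t<1$ the map $\Gamma\to Z_t$ is injective and has a Lipschitz inverse. In particular, $\Gamma=\{(x(z),y(z)):z\in Z\}$, where $Z=Z_{1/2}$ and the maps $x(\cdot)$ and $y(\cdot)$ are Lipschitz.

For a Borel set $Z'\subseteq Z$, the pairs with midpoint in $Z'$ have $\gamma$-mass at most $|x(Z')|\le\int_{Z'}|\det Dx|$. The same holds with $y$ in place of $x$. Splitting $Z$ according to which determinant is smaller, we obtain
$$\frac m2\le\int_Z\min\{|\det Dx|,|\det Dy|\}.\tag{2}$$

**Step 3: the derivatives.** Almost every $z\in Z$ is a density point of $Z$ at which both maps are differentiable. Fix such a point. For every vector $v$, the set $Z$ contains points $z+\delta v+o(\delta)$ as $\delta\to0$. Since $x(\cdot)+y(\cdot)$ is twice the identity on $Z$, we can write $Dx=I-W$ and $Dy=I+W$.

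Put $H=\nabla^2c(x(z)-y(z))$. Apply (T1) to the pairs with midpoints $z+\delta v_j+o(\delta)$, and expand $c$ to second order. The linear terms cancel. Dividing by $\delta^2$ and letting $\delta\to0$ gives
$$\sum_j\langle Gv_j,v_j-v_{j+1}\rangle\ge0,\qquad G=(I+W)^\top H(I-W).$$
Cycles of length two show that $\langle Gv,v\rangle\ge0$ for all $v$. Fine subdivisions of a closed curve, traversed in both directions, show that the field $v\mapsto Gv$ has zero circulation. So $G$ is symmetric and positive semidefinite.

Now $G=(H-W^\top HW)+(W^\top H-HW)$. The first term is symmetric and the second is antisymmetric, so the second vanishes. Therefore
$$\widetilde W=H^{1/2}WH^{-1/2}$$
is symmetric and $G=H^{1/2}(I-\widetilde W^2)H^{1/2}$. In particular, all eigenvalues of $W$ are real and lie in $[-1,1]$.

**Step 4: proof of (i).** The weighted arithmetic-geometric mean inequality, applied to each eigenvalue, gives
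$$\det\big((1-t)Dx+tDy\big)\ge(\det Dx)^{1-t}(\det Dy)^t\ge\min\{\det Dx,\det Dy\}.$$
The map $z\mapsto(1-t)x(z)+ty(z)$ is injective on $Z$. So (T2) and (2) give $|Z_t|\ge m/2$.

**Step 5: proof of (ii).** Here $H$ and $\bar H$ are diagonal. Let $F$ and $\varphi$ be the standard normal distribution function and density. Define $\mu:(0,1)^{2d}\to(0,1)^d$ by
$$\mu(x,y)_i=F\!\left(\frac{a_i+b_i}2\right),\qquad a_i=F^{-1}(x_i),\quad b_i=F^{-1}(y_i).$$
If two points of $\Gamma$ have the same image, then for each $i$ either $\Delta x_i=\Delta y_i=0$ or $\Delta x_i\Delta y_i<0$. By (1), the second case cannot occur. So $\mu$ is injective on $\Gamma$. It is also Lipschitz there, because $\Gamma$ is a compact subset of the open cube.

The derivatives of $\mu$ in $x$ and in $y$ are positive diagonal matrices $D_1$ and $D_2$. Since $F$ is $(2\pi)^{-1/2}$-Lipschitz,
$$2^d\sqrt{\det D_1\det D_2}=\prod_i\frac{\varphi((a_i+b_i)/2)}{\sqrt{\varphi(a_i)\varphi(b_i)}}=e^{\|a-b\|_2^2/8}\ge e^{\pi R^2/4}.$$

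We claim that
$$|\det(D_1Dx+D_2Dy)|\ge2^d\sqrt{\det D_1\det D_2\det Dx\det Dy}.\tag{3}$$
This is trivial if $Dx$ or $Dy$ is singular. Otherwise $S=(I+\widetilde W)(I-\widetilde W)^{-1}$ is symmetric and positive definite, with $\det S=\det Dy/\det Dx$. Since $H^{1/2}$ commutes with $D_1$ and $D_2$, the determinant in (3) equals
$$\det D_2\cdot\det(D_2^{-1}D_1+S)\cdot\det Dx.$$
Positive definite matrices satisfy $\det(S'+S)\ge2^d\sqrt{\det S'\det S}$, which proves (3).

The set $\mu(\Gamma)$ has volume at most $1$. So (T2), (3) and (2) give $1\ge e^{\pi R^2/4}m/2$. ∎

*Proof of Theorem 2.* Part (b) follows directly from Lemma 8(ii).

For (a), choose $s'>s$ with $s'-(1-\eta)s<2\eta s'$, and apply Lemma 8. We may assume $m>0$. A point $z=(1-t)x+ty$ of $Z_t$ satisfies $\operatorname{dist}(z,A)\le ts'$ and
$$\operatorname{dist}(z,A)\ge\operatorname{dist}(y,A)-\|y-z\|\ge(1-\eta)s-(1-t)s'>(t-2\eta)s'.$$
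So sets $Z_t$ whose parameters differ by at least $2\eta$ are disjoint. The interval $(0,1)$ contains $\lceil1/(2\eta)\rceil$ such parameters. Each of these sets lies in $\mathcal X$ and has volume at least $m/2$. Hence $m\le4\eta$. ∎

### C.3 Proofs from Section 3.2

*Proof of Lemma 3.* Let $\kappa_x$ be the density of $x+\xi$, and let $b(w)=\int\sqrt{\kappa(t)\kappa(t-w)}\,dt$. Using $0\le g\le1$ and then the Cauchy–Schwarz inequality,
$$T_\rho g(x)+1-T_\rho g(y)\ge\int\min\{\kappa_x,\kappa_y\}\ge\frac12\left(\int\sqrt{\kappa_x\kappa_y}\right)^2=\frac12\prod_ib(x_i-y_i)^2.$$
It suffices to show that $b(w)\ge\eta^{64a^2}$ whenever $a=|w|/(2\rho)\le1-\eta$.

Suppose $a\le1/4$. Then
$$1-b(w)=\tfrac12\|\sqrt\kappa-\sqrt\kappa(\cdot-w)\|_{L^2}^2\le\tfrac12w^2\|(\sqrt\kappa)'\|_{L^2}^2=\tfrac12\pi^2a^2\le\tfrac12,$$
so $b(w)\ge e^{-\pi^2a^2}\ge\eta^{64a^2}$.

Suppose $a>1/4$. The two supports overlap in an interval of length at least $2\rho\eta$. Since $\sqrt{\kappa(t)}\ge\rho^{-1/2}(1-|t|/\rho)$, both square roots are at least $\rho^{-1/2}\eta/2$ on the middle half of this interval. So $b(w)\ge\eta^3/4\ge\eta^4\ge\eta^{64a^2}$. ∎

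*Proof of Lemma 4.* Write $T=T_\rho$. The products $e_k(x)=\prod_ie_{k_i}(x_i)$ form an orthonormal basis of $L^2(\mathcal X)$. Since $\kappa$ is even, $Te_k=\prod_i\tau(\rho k_i)\,e_k$, where
$$\tau(v)=\int_{-1}^1\cos^2\!\left(\frac{\pi t}2\right)\cos(\pi vt)\,dt=\frac{\sin\pi v}{\pi v(1-v^2)}=\prod_{j\ge2}\left(1-\frac{v^2}{j^2}\right).$$
For $0\le v\le2$ the product gives $0\le\tau(v)\le e^{-v^2/2}$. For $v\ge2$ the quotient gives $|\tau(v)|\le1/(3\pi v)$. In both cases,
$$\tau(v)^2\le\frac1{1+v^2}.\tag{4}$$

By (4) and (T3), the one-dimensional operator is a contraction from $L^2$ to $L^{2+\rho^2}$. This property tensorizes by Minkowski's integral inequality. As $T$ is self-adjoint, it is also a contraction from $L^q$ to $L^2$, where $2/q=1+\rho^2/(2+\rho^2)\ge1+\beta$. Therefore
$$\|Tg\|_{L^2}^2\le\left(\int|g|^{2/(1+\beta)}\right)^{1+\beta}.\tag{5}$$

**Few coordinates.** Let $p'\in[1,2)$ be the exponent conjugate to $p$. Note that $p'\le2/(1+\beta)$. For $f\in\mathrm{Lip}(\Lambda)$ put $b_i=\int|\partial_if|^{p'}$. Since $\|\nabla f\|_{p'}\le\Lambda$ almost everywhere, $\sum_ib_i\le\Lambda^2$.

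Let $\Delta_if$ be $f$ minus its average over coordinate $i$. Then $|\Delta_if|\le1$ and $|\Delta_if|\le\int_0^1|\partial_if|\,dx_i$. So (5) and Jensen's inequality give $\|T\Delta_if\|_{L^2}^2\le b_i^{1+\beta}$.

Put $N=\lceil(2\Lambda/\theta)^{4/\beta}\rceil$, and let $J$ index the $\min\{N,d\}$ largest $b_i$. Let $f_J\in\mathrm{Lip}(\Lambda)$ be the average of $f$ over the coordinates outside $J$. The expansion of $\Delta_if$ consists of the terms of $f$ with $k_i\ne0$. That of $f-f_J$ consists of the terms with $k_i\ne0$ for some $i\notin J$. Hence
$$\|T(f-f_J)\|_{L^2}^2\le\sum_{i\notin J}b_i^{1+\beta}\le\Lambda^2(\Lambda^2/N)^\beta\le\theta^2/4.\tag{6}$$

**Few frequencies.** Fix $J$. Let $V_J$ be the span of those $e_k$ with $k$ supported in $J$ and $\prod_i(1+\rho^2k_i^2)\le(8/\theta)^2$. Such a $k$ has at most $D=4\rho^{-2}\log(8/\theta)$ nonzero entries, each at most $8/(\rho\theta)$. So
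$$\dim V_J\le\left(1+\frac{8N}{\rho\theta}\right)^{D}\le e^{Cu^2},$$
because $\log N$, $D$, $\log(1/\rho)$ and $\log(1/\theta)$ are all $O(u)$. By (4), if $g\in\mathrm{Lip}(\Lambda)$ depends only on $J$, then $Tg$ is within $\theta/8$ of $V_J$.

Take a maximal family of such functions $g$ whose images under $T$ are pairwise more than $\theta/2$ apart. The projections of these images onto $V_J$ lie in the unit ball and are more than $\theta/4$ apart. So the family has at most $(9/\theta)^{\dim V_J}$ members.

Let $\mathcal N$ be the union of these families over the at most $d^N$ choices of $J$. Maximality and (6) give the approximation property, and $N\le e^{Cu}$ gives the size bounds. ∎

### C.4 Proof of Theorem 5

In both cases we assign a classifier $h_g$ to each member $g$ of a net from Lemma 4, and let $\mathcal G$ be the set of these classifiers. We use the convention $\operatorname{dist}(z,\emptyset)=\infty$.

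**The case $p=\infty$.** Put
$$\rho=(1-\eta)r,\qquad\Lambda=\frac1{2\eta r},\qquad\alpha=\tfrac18e^{-64\ell^2/\rho^2},\qquad\theta=\alpha\sqrt\eta.$$
Lemma 4 applies with $u=O(\ell^2/r^4)$, which gives the stated sizes. For $g\in\mathcal N$ define
$$A_g=\{T_\rho g\le\alpha\},\qquad B_g=\{T_\rho g\ge1-\alpha\}.$$
If $x\in A_g$ and $y\in B_g$, then $T_\rho g(x)+1-T_\rho g(y)\le2\alpha$. If also $\|x-y\|_\infty\le2(1-\eta)^2r$ and $\|x-y\|_2^2\le2\ell$, then Lemma 3 bounds the same quantity below by $4\alpha$. So no such pair exists.

By Theorem 2(b), the two sets can be $2(1-2\eta)r$-separated at cost $2e^{-\pi\ell/2}\le2\eta$. By Theorem 2(a), what remains can be $2r$-separated at a further cost of $8\eta$. Let $h_g$ label each point by the nearer remaining set. Then
$$|A_g\setminus E_+(h_g)|+|B_g\setminus E_-(h_g)|\le10\eta.\tag{7}$$
The sets $A_g$ and $B_g$ depend only on the coordinates $J$ used by $g$. We carry out this construction in $[0,1]^J$, so $h_g$ also depends only on $J$.

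Now let $h$ be any classifier, and define $f\in\mathrm{Lip}(\Lambda)$ by
$$f(z)=\min\left\{1,\ \frac{\max\{\operatorname{dist}(z,E_+(h))-\rho,\,0\}}{2\eta r}\right\}.$$
Within distance $\rho$ of $E_+(h)$ we have $f=0$. Within distance $\rho$ of $E_-(h)$, the distance to $E_+(h)$ is at least $2r-\rho=\rho+2\eta r$, so $f=1$. Thus $T_\rho f=0$ on $E_+(h)$ and $T_\rho f=1$ on $E_-(h)$.

Choose $g\in\mathcal N$ with $\|T_\rho f-T_\rho g\|_{L^2}\le\alpha\sqrt\eta$. By Markov's inequality,
$$|E_+(h)\setminus A_g|+|E_-(h)\setminus B_g|\le\eta.\tag{8}$$
Adding (7) and (8) proves the claim.

**The case $2<p<\infty$.** Put $\Lambda=1/(2r)$, $\rho=r\eta^{3/2}/2$ and $\theta=\eta^{3/2}/2$. Now $u=O_{p,r}(\eta^{-3}\log(1/\eta))$, which gives the stated size.

For $g\in\mathcal N$ let $A_g=\{g\le\eta\}$ and $B_g=\{g\ge1-\eta\}$. These sets are at distance at least $2(1-2\eta)r$. So Theorem 2(a) gives a classifier $h_g$ satisfying (7).

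We have $|\tau|\le1$ and $1-\tau(v)\le\pi^2v^2/2$. Therefore
$$\Big(1-\prod_i\tau(\rho k_i)\Big)^2\le2\sum_i\big(1-\tau(\rho k_i)\big)\le\pi^2\rho^2\|k\|_2^2.$$
By Parseval's identity and $\|\nabla f\|_2\le\|\nabla f\|_{p'}$, every $f\in\mathrm{Lip}(\Lambda)$ satisfies
$$\|f-T_\rho f\|_{L^2}^2\le\rho^2\int\|\nabla f\|_2^2\le\rho^2\Lambda^2.$$

Given $h$, take $f=\min\{1,\operatorname{dist}(\cdot,E_+(h))/(2r)\}$. This function is $0$ on $E_+(h)$ and $1$ on $E_-(h)$. Some $g\in\mathcal N$ has $\|f-g\|_{L^2}\le\theta+2\rho\Lambda=\eta^{3/2}$, and Markov's inequality again gives (8). ∎

### C.5 Upper bounds in Theorems 6 and 7

Take $\mathcal G$ from Theorem 5 with $\eta=\epsilon/(22M)$. For $P\in\mathcal P_M$ and $h,h'$ as in that theorem, the density bound gives
$$\mathcal L_P(h')\le\mathcal L_P(h)+11M\eta=\mathcal L_P(h)+\epsilon/2.$$
So $\min_{h'\in\mathcal G}\mathcal L_P(h')\le\mathcal L_P^*+\epsilon/2$. This proves the claim about coordinates in Theorem 6(a).

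Let $n\ge8\epsilon^{-2}\log(6\,\#\mathcal G)$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all empirical robust losses on $\mathcal G$ are within $\epsilon/4$ of the true ones. The empirical minimizer then has excess loss at most $\epsilon$. The factor $8\epsilon^{-2}$ is absorbed by increasing $C$. ∎

### C.6 Lower bounds in Theorems 6 and 7

We build many regions that can be labeled independently, and hide a different relevant coordinate in each.

**Lemma 9.** *Let $A_1,\dots,A_N\subseteq[0,1]^k$ be disjoint open sets, each of volume $v$. Let $\|w\|=2r$ and $B_j=A_j+w\subseteq[0,1]^k$. Suppose $\operatorname{dist}(A_i,B_j)\ge2r$ for all $i\ne j$. If*
$$\epsilon\le1/64,\qquad Nv\ge512\,\epsilon/M,\qquad d\ge\max\{2k+2,\,32\},$$
*then $n_p\ge(N/12)\log d$, even for distributions with $\mathcal L_P^*=0$. If also $d\ge N+k+1$, then on one such distribution every classifier with robust loss at most $\epsilon$ depends on at least $N/2$ coordinates.*

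*Proof.* Put $d'=d-k-1$, $\sigma=64\epsilon$, $I_0=(0,1/4)$ and $I_1=(3/4,1)$. Write $\mathcal X=[0,1]\times[0,1]^k\times[0,1]^{d'}$, and let $z$ denote the last block of coordinates. For $\mathbf i=(i_1,\dots,i_N)\in[d']^N$, the distribution $P_{\mathbf i}$ is uniform on each of the following pieces:

- $I_1\times[0,1]^{d-1}$, with label $+$ and mass $1-\sigma$;
- $I_0\times A_j\times\{z_{i_j}\in I_0\}$, with label $+$ and mass $\sigma/(2N)$, for each $j$;
- $I_0\times B_j\times\{z_{i_j}\in I_1\}$, with label $-$ and mass $\sigma/(2N)$, for each $j$.

The pieces are disjoint, and the density is at most $\max\{4,8\sigma/(Nv)\}\le M$. Oppositely labeled pieces are at distance at least $2r$, so the optimal loss is $0$.

Let $\mathrm{err}_j(h,i)$ be the robust loss of $h$ conditional on the two pieces with index $j$, when $i_j=i$. Then $\mathcal L_{P_{\mathbf i}}(h)\ge(\sigma/N)\sum_j\mathrm{err}_j(h,i_j)$.

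Regard $w$ as a vector in $\mathbb R^d$. For every open set $U$ with $U,U+w\subseteq\mathcal X$,
$$|U\setminus E_+(h)|+|(U+w)\setminus E_-(h)|\ge|U|.\tag{9}$$
Indeed, for $0<t<1$ the set $(U\cap E_+(h))+tw$ misses $E_-(h)$, and its volume outside $U+w$ tends to $0$ as $t\to1$.

For $i\ne i'$, apply (9) to $U=I_0\times A_j\times\{z_i\in I_0,\ z_{i'}\in I_1\}$. This set is a quarter of the positive piece for $i$, and $U+w$ is a quarter of the negative piece for $i'$. Hence
$$\mathrm{err}_j(h,i)+\mathrm{err}_j(h,i')\ge1/8.$$
So minimizing $\mathrm{err}_j(h,\cdot)$ recovers $i_j$ whenever $\mathrm{err}_j(h,i_j)<1/16$. If $h$ has robust loss at most $\epsilon=\sigma/64$, this holds for at least three quarters of the indices $j$.

Draw $\mathbf i$ uniformly, and let $S$ be a sample of size $n$. A successful learner recovers $i_j$ with probability at least $\frac23\cdot\frac34=\frac12$ on average over $j$. The $i_j$ are independent and $d'\ge d/2\ge16$, so (T4) gives
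$$I(\mathbf i;S)\ge\sum_jI(i_j;S)\ge N\left(\tfrac12\log d'-\log2\right)\ge\frac N4\log d'\ge\frac N8\log d.$$
Let $Q$ be defined like $P_{\mathbf i}$, but with no restriction on $z$. Then $\mathrm{KL}(P_{\mathbf i}\|Q)=\sigma\log4\le\log4$. So $n\log4\ge(N/8)\log d$, which proves the first claim.

For the second claim, take the $i_j$ distinct. If $h$ does not depend on $z_{i_j}$, neither do its robust sets. Then (9), with $U=I_0\times A_j\times[0,1]^{d'}$, gives $\mathrm{err}_j(h,i_j)\ge1/2$. A classifier with robust loss at most $\sigma/64$ can therefore ignore at most $N/32$ of these coordinates. ∎

*Proof of Theorem 6(b).* Put $k=\lfloor L/(16r)\rfloor$ and $q=\lfloor e^{L/4}\rfloor$. Divide $(0,1-2r)^k$ into $q^k$ equal open cubes, indexed by $a\in\{0,\dots,q-1\}^k$. Keep the cubes $A_a$ for which $\sum_ia_i$ takes its most frequent value. There are $N\ge q^{k-1}/k$ of them. Let $w=(2r,\dots,2r)$.

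If $a\ne b$ are kept, then $b_i\ge a_i+1$ for some $i$. In that coordinate, every point of $A_b+w$ exceeds every point of $A_a$ by more than $2r$. For $L$ sufficiently large in terms of $r$,
$$Nv\ge\frac{(1-2r)^k}{kq}\ge\frac{e^{-L/2}}k\ge512\,e^{-L},$$
and
$$\log(N/12)\ge(k-1)\log q-\log(12k)\ge\frac{L^2}{100r}.$$
Finally, $d\ge L/r$ implies $d\ge\max\{2k+2,32\}$ for such $L$. Lemma 9 gives both claims. ∎

*Proof of the lower bound in Theorem 7(a).* Put $m=\lfloor(M/(2048p\epsilon))^{1/p}\rfloor$ and $\delta=m^{-p}/p$. For small $\epsilon$ we have $m\ge2$ and $\delta\le2r$. Let $k=m+1$ and $w=(2r,0,\dots,0)$. Take the $N=2^m$ sets $(0,\delta)\times K_1\times\dots\times K_m$, where each $K_i$ is either $(0,\frac12-\frac1{2m})$ or $(\frac12+\frac1{2m},1)$.

For $i\ne j$,
$$\operatorname{dist}(A_i,B_j)^p\ge(2r-\delta)^p+m^{-p}\ge(2r)^p-p\delta+m^{-p}=(2r)^p.$$
Also $Nv=\delta(1-1/m)^m\ge\delta/4\ge512\epsilon/M$. For small $\epsilon$ and $d\ge M/\epsilon$, Lemma 9 gives $n_p\ge(2^m/12)\log d$. ∎

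*Proof of Theorem 7(b).* By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ vectors $a\in\{\pm1\}^d$ that pairwise differ in at least $d/4$ places. For each of them put
$$f_a(x)=d^{-1/2}\sum_ia_i\left(x_i-\tfrac12\right).$$
Let $P_a$ be uniform on $\{|f_a|\ge1/4\}$, with the sign of $f_a$ as the label. By the central limit theorem, the volume of this set tends to $2(1-F(\sqrt3/2))>1/4$, where $F$ is the standard normal distribution function. So $P_a\in\mathcal P_4$ for large $d$. The classes are at Euclidean distance at least $1/2$, and hence at $\ell_p$ distance at least $2r$. Thus the optimal loss is $0$.

For $a\ne b$, write $f_a=U+V$ and $f_b=U-V$, where $U$ collects the coordinates on which $a$ and $b$ agree. Under the uniform distribution, $U$ and $V$ are independent. Chebyshev's inequality gives $\Pr[|U|\le1]\ge11/12$. Since $V$ has at least $d/4$ terms, the central limit theorem bounds $\Pr[V\ge5/4]$ below by a positive constant for large $d$.

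When both events hold, $P_a$ and $P_b$ assign opposite labels and both have density at least $1$. Hence $\mathcal L_{P_a}(h)+\mathcal L_{P_b}(h)\ge c_0$ for every $h$, with an absolute constant $c_0>0$.

For $\epsilon<c_0/2$, a successful learner therefore identifies $a$ with probability at least $2/3$. Each $P_a$ has divergence at most $\log8$ from the uniform distribution on $\mathcal X\times\{\pm\}$. By (T4), $n\log8\ge d/12-\log2$. ∎

## D Concluding Remarks

For $p>2$, the robustness requirement alone makes few features sufficient. Under a density bound, the optimal robust loss can then be reached from logarithmically many examples, with no assumption on the labels and no loss in the radius.

Some quantitative questions remain. The exponents in Theorem 6 match in $M/\epsilon$ but not in $r$, and because of the additive term the two bounds match only when $d$ is large in terms of the other parameters. For $2<p<\infty$ we have not determined the exact power of $1/\epsilon$ in the exponent. Our results are statistical, and we make no claim about running time. Finally, a density bound is a substantial assumption in high dimension, although the dependence on $M$ in Theorem 6(b) shows that it cannot simply be dropped.
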